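\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal online strategies for updating preconditioners\\
via low-rank corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns sequences of linear systems, such as the KKT systems of an interior point
method, that are preconditioned by applying low-rank corrections to a seed factorization.
Each correction must be chosen before the later matrices are known, and we determine what this
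costs in comparison with the best choices in hindsight. Suppose that, for an arbitrary sequence
of positive definite matrices, some schedule of $R$ rank-one corrections keeps all the
preconditioned condition numbers below $\kappa$. We give a deterministic online rule that keeps
them below any $K>\kappa$ with $O\big((\log K/\log(K/\kappa))^2R\big)$ corrections, regardless of
the dimension, the length of the sequence and the size of the changes. For $K\ge2\kappa$ this
factor is optimal, even among randomized rules. When the Krylov iterations are charged too, a
variant that chooses its own tolerance has total work within a factor
$O\big((\log\kappa/\log\log\kappa)^2\big)$ of every such schedule, and this is again optimal.
We also obtain a competitive rule for refreshing the seed, a version that uses only
matrix-vector products, and extensions to indefinite and nonsymmetric sequences.
\end{abstract}

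\section{Introduction}\label{sec:intro}

Newton-type and interior point (IP) methods spend most of their time on a sequence of related
linear systems. Factorizing every matrix is often too expensive, while a frozen preconditioner
soon deteriorates. The usual compromise is to factorize one \emph{seed} matrix, to adapt it to the
following systems by corrections of low rank, and to refresh it from time to time.

Many procedures of this kind are available; see the survey \cite{berg}. The corrections may come
from quasi-Newton formulas \cite{bddm2,gst,mn}, from approximate eigenvectors \cite{ggm}, or from
selected columns of a constraint matrix \cite{bsz,bddm,wol}. Their analyses describe the spectrum
of one preconditioned matrix. The purpose of updating, however, is to reduce the cost of the whole
sequence, and this depends on which corrections are made, how many, and when the seed is refreshed.

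Our starting point is the work of Bellavia, De Simone, di Serafino and Morini \cite{bddm} on
constraint preconditioners for convex quadratic programming. They replace the Schur complement
$AG^{-1}A^T$, with $G$ diagonal, by $AJ^{-1}A^T$, where $J$ agrees with $G$ in the $q$ entries that
have changed most and with the seed elsewhere. The rank $q$ and the refresh rule are tuned by
experiment. They leave open the dynamic choice of $q$, for which a heuristic appears in \cite{wol},
and the treatment of Hessian and constraint matrices that vary along the sequence.

In this paper we study the question behind these choices: \emph{can a strategy that sees the
matrices one at a time be nearly as good, on every sequence, as the best updating schedule for
that sequence?} The schedule we compare with knows the future and may use corrections of any
direction and size. If it keeps the condition numbers below $\kappa$ and we are allowed $K>\kappa$,
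we show that the number of rank-one corrections need only grow by a factor of order
\begin{equation}\label{ell}
\ell(\kappa,K)^2,\qquad \ell(\kappa,K)=\frac{\log K}{\log (K/\kappa)} ,
\end{equation}
and that this order is the best possible when $K\ge2\kappa$ (Theorems~\ref{th:main}
and~\ref{th:lower}). Thus $K=\kappa^{1+\epsilon}$ costs a constant factor $O(\epsilon^{-2})$ for
$0<\epsilon\le1$, and $K=2\kappa$ costs $\Theta(\log^2K)$. For the total work, corrections plus
iterations, the optimal dimension-free factor is $\Theta((\log\kappa/\log\log\kappa)^2)$
(Theorems~\ref{th:work} and~\ref{th:lower}). In particular, for matrices of order $m$, a single
strategy is within $O(\log^2m)$ of all schedules.

Earlier bounds for whole sequences are of a different nature. The partial updating of Karmarkar
\cite{kar}, its combination with conjugate gradients \cite{ans}, and inverse maintenance
\cite{cls,ls} bound the number of corrections by the total variation of the matrices. Closest to
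our method are the work of Dunagan and Harvey \cite{dh}, who pay for rank-one corrections with the
decrease of a determinantal potential, and its extension by Vladu \cite{vladu} to slowly varying
Hessians. We borrow from them the idea of charging corrections to a spectral potential. Their
bounds, too, grow with the movement of the matrices, even if one fixed preconditioner would serve
the entire sequence. Comparison with an offline optimum under a relaxed constraint is classical in
online algorithms \cite{st}. It has been applied to the amount of change in a maintained solution
for graph orientations \cite{bf} and for packing and covering constraints with $\ell_1$ cost
\cite{bbls}. These results do not cover the rank, which is neither convex nor sensitive to the size
of a change. We know of no previous competitive bound, upper or lower, on the rank of
preconditioner updates.

Section~\ref{sec:prelim} defines the costs and analyzes a distance between preconditioners.
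Section~\ref{sec:build} presents the updating procedure and its guarantees, including a refresh rule
and a version based on Ritz vectors. The lower bounds are proved in Section~\ref{sec:lower}, and
Section~\ref{sec:kkt} specializes the results to KKT systems.

Throughout, SPD stands for symmetric positive definite, $X\preceq Y$ means that $Y-X$ is positive
semidefinite, and $\|x\|_X=(x^TXx)^{1/2}$. Logarithms are natural, $\log_+x=\max\{\log x,0\}$,
and arithmetic is exact.

\section{Sequences of updated preconditioners}\label{sec:prelim}

For SPD matrices $P,S$ of order $m\ge2$, let $\lambda_1(P,S)\ge\dots\ge\lambda_m(P,S)$ be the
eigenvalues of $P^{-1}S$, and let $\cond(P,S)=\lambda_1(P,S)/\lambda_m(P,S)$. Then
$\cond(P,S)\le\kappa$ if and only if $aS\preceq P\preceq\kappa aS$ for some $a>0$. Hence $\cond$ is
symmetric, is invariant under a common congruence, and satisfies
\[
\cond(P,B)\le\cond(P,S)\cond(S,B).
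\]

Let $S_0,S_1,\dots,S_T$ be arbitrary SPD matrices, $S_0$ being the seed. A \emph{schedule} is a
sequence $B=(B_0,\dots,B_T)$ of SPD preconditioners with $B_0=S_0$. It is \emph{$\kappa$-accurate}
if $\cond(B_t,S_t)\le\kappa$ for all $t$. Its total rank and total work are
\begin{equation}\label{costs}
R(B)=\sum_{t=1}^T\rank(B_t-B_{t-1}),\qquad
W(B)=R(B)+c\sum_{t=1}^T\sqrt{\cond(B_t,S_t)} .
\end{equation}
The unit of work is one rank-one modification of a factorization. The last sum is the standard
estimate for the conjugate gradient method, and $c\ge1$ accounts for the price of an iteration and
for the accuracy required. These costs do not include the search for the corrections, which is
addressed in Sections~\ref{sec:ritz} and~\ref{sec:kkt}.

Multiplication by scalars is free in this model: if $B_t-\sigma_tB_{t-1}$ has rank $r_t$, with
$\sigma_t>0$, we may divide $B_t$ by $\sigma_1\cdots\sigma_t$. A procedure that always restarts from
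the seed with a correction of rank $q_t$, as in \cite{bddm}, has $R\le2\sum_tq_t$. A refresh is a
correction of rank at most $m$; cheaper refreshes are considered in Section~\ref{sec:refresh}.

An \emph{online strategy} produces a schedule $P$ in which $P_t$ depends only on $S_0,\dots,S_t$
and possibly on random choices. It has \emph{ratio} $\rho$ for $R$ against a class of schedules if
$\E R(P)\le\rho R(B)$ for every fixed sequence and every schedule $B$ in the class. Ratios for other
costs are defined in the same way. Our strategies are deterministic, so their bounds also hold when
$S_t$ depends on the previous preconditioners, as happens in an inexact IP method.

\subsection{Analysis of the distance between two preconditioners}

We compare an online preconditioner $P$ with an unknown reference $B$ through
\[
\Phi(P,B)=\min_{\sigma\in\mathbb R}\ \sum_{i=1}^m\big(\log\lambda_i(P,B)-\sigma\big)^2 .
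\]
This is the squared Riemannian distance \cite[Chapter~6]{bhatia} from $P$ to the positive multiples
of $B$. Given $\delta>0$ and vectors $w,z$ such that
\begin{equation}\label{wz}
w^TP^{-1}w=1,\qquad z^TPz=1,\qquad w^Tz=0,
\end{equation}
we define the \emph{balanced correction} of $P$ as
\begin{equation}\label{bal}
P^+=P+(e^{\delta}-1)\,ww^T+(e^{-\delta}-1)\,Pzz^TP .
\end{equation}
The next lemma shows that if $w$ and $z$ reveal $P$ to be a poor preconditioner for $S$, then
\eqref{bal} brings $P$ closer to \emph{every} good preconditioner for $S$. It is an analogue of the
Fej\'er property of projections in spaces of nonpositive curvature \cite{bacak}.

\begin{lemma}\label{lem:descent}
Let $P,B,S$ be SPD, let \eqref{wz} hold, and suppose that $(w^TS^{-1}w)(z^TSz)\le1/\theta$.
Then $e^{-\delta}P\preceq P^+\preceq e^\delta P$ and
\begin{equation}\label{descent}
\Phi(P^+,B)\le\Phi(P,B)+2\delta^2-2\delta\log\frac{\theta}{\cond(B,S)} .
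\end{equation}
In particular, $\Phi(P^+,B)\le\Phi(P,B)-2\delta^2$ if $\theta\ge e^{2\delta}\cond(B,S)$.
\end{lemma}

\begin{proof}
Apply the congruence by $P^{-1/2}$, and replace $w,z$ by $P^{-1/2}w,P^{1/2}z$. Then $P=I$, the
vectors $w,z$ are orthonormal, and $P^+=e^{\delta E}$ with $E=ww^T-zz^T$. This gives the first claim.

Let $\sigma$ attain the minimum in $\Phi(I,B)$, and set
\[
M(s)=e^{-sE/2}Be^{-sE/2},\qquad \phi(s)=\tr\big(\log M(s)-\sigma I\big)^2 .
\]
Then $\phi(0)=\Phi(P,B)$ and $\phi(\delta)\ge\Phi(P^+,B)$. We have $M'=-(EM+ME)/2$ and $\tr E=0$.
Since $(\tr f(M))'=\tr(f'(M)M')$ for smooth $f$,
\[
\phi'(s)=-2\tr\big(E(\log M-\sigma I)\big)=2\,w^T\log(M^{-1})\,w+2\,z^T\log(M)\,z .
\]
By Jensen's inequality, $x^T\log(X)\,x\le\log(x^TXx)$ for every unit vector $x$ and SPD matrix $X$.
Moreover, $w^TM^{-1}w=e^sw^TB^{-1}w$ and $z^TMz=e^sz^TBz$. Therefore
\[
\phi'(s)\le4s+2\log\big[(w^TB^{-1}w)(z^TBz)\big]\le4s+2\log\frac{\cond(B,S)}{\theta},
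\]
where we used $aS\preceq B\preceq a\cond(B,S)S$ for some $a>0$. Integration over $[0,\delta]$ yields
\eqref{descent}.
\end{proof}

We also need the effect of an arbitrary low-rank change of both matrices. The bound depends on how
well each pair is matched, but not on the size of the change.

\begin{lemma}\label{lem:rank}
Let $P,B,P',B'$ be SPD, with $\cond(P,B)\le e^L$, $\cond(P',B')\le e^{L'}$ and
$\rank(P'-P)+\rank(B'-B)\le k$. Then
\[
\Phi(P',B')\le\Phi(P,B)+k(L+L')^2 .
\]
\end{lemma}

\begin{proof}
If $k\ge m$, the claim follows from $\Phi(P',B')\le mL'^2$. Let $k<m$, and put
$s_i=\log\lambda_i(P,B)$ and $s_i'=\log\lambda_i(P',B')$. The number $n(s)$ of indices with $s_i>s$
is the number of positive eigenvalues of $B-e^sP$, and likewise for $n'(s)$. Hence
$|n'(s)-n(s)|\le k$ for all $s$.

The intervals $[s_m,s_1]$ and $[s_m',s_1']$ intersect, since $|n'-n|$ would equal $m$ at a point
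between them. Their union is thus an interval $[a,b]$ of length at most $L+L'$. It contains the mean
$\sigma$ of the $s_i$, which attains the minimum in $\Phi(P,B)$. Consequently,
\begin{align*}
\Phi(P',B')-\Phi(P,B)&\le\sum_i(s_i'-\sigma)^2-\sum_i(s_i-\sigma)^2
=\int_a^b2(s-\sigma)\big(n'(s)-n(s)\big)\,ds\\
&\le k\big[(b-\sigma)^2+(\sigma-a)^2\big]\le k(L+L')^2 .\qedhere
\end{align*}
\end{proof}

\section{Building preconditioners by balanced corrections}\label{sec:build}

In this section we describe the updating procedure and compare it with all schedules. It has
parameters $1\le\kappa<K$ and positive thresholds $K_1,K_2,\dots\le K$, with $K_j=K$ for all large
$j$. The step length is
\[
\delta=\tfrac12\log(K/\kappa).
\]
The procedure, called \emph{bal\_update}, is given in Algorithm~\ref{alg}. Steps 1--3 reset the
eigenvalues that lie very far from the others. Step~4 then moves the two ends of the spectrum toward
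each other by the same fixed factor. The online schedule is defined by $P_0=S_0$ and
$P_t=\textit{bal\_update}(P_{t-1},S_t)$.

\begin{algorithm}[t]
\caption{$\textit{bal\_update}(P,S)$}\label{alg}
\begin{algorithmic}[1]
\State Let $Sv_i=\lambda_iPv_i$, with $\lambda_1\ge\dots\ge\lambda_m$ and $P$-orthonormal vectors $v_i$.
\State Find the least integer $k\ge0$ such that $\lambda_{k+1}\le K^3\lambda_{m-k}$.
\State Add to $P$ the matrix
$\sum_i(\lambda_i/\lambda_{k+1}-1)\,Pv_iv_i^TP$, where $i$ runs over the first $k$ and the last $k$ indices.
\State For $j=1,2,\dots$: if $\cond(P,S)\le K_j$, return $P$. Otherwise apply \eqref{bal} with
$w=Pv_1$ and $z=v_m$, where $v_1,v_m$ are the extreme eigenvectors for the current $P$, normalized as in Step~1.
\end{algorithmic}
\end{algorithm}

In Step~2 we have $k\le\lfloor m/2\rfloor$. Step~3 replaces the $2k$ extreme eigenvalues by
$\lambda_{k+1}$, so it leaves an SPD matrix with $\cond(P,S)\le K^3$. The vectors of Step~4 satisfy
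\eqref{wz} and $(w^TS^{-1}w)(z^TSz)=1/\cond(P,S)$. Hence Lemma~\ref{lem:descent} applies to the $j$th
correction with $\theta=K_j$. Taking $B=S$ there shows that Step~4 terminates. The schedule $P$ is
therefore well defined and $K$-accurate.

\begin{lemma}\label{lem:reset}
Let $B$ be $\kappa$-accurate and let $r_t=\rank(B_t-B_{t-1})$. At time $t$, Step~2 finds $k\le r_t$,
and the matrix $\widehat P_t$ produced by Step~3 satisfies
\[
\Phi(\widehat P_t,B_t)\le\Phi(P_{t-1},B_{t-1})+108\,r_t\log^2K .
\]
\end{lemma}

\begin{proof}
To prove $k\le r_t$ we may assume $r_t<\lfloor m/2\rfloor$. On the null space of $B_t-B_{t-1}$, which
has dimension $m-r_t$,
\[
\frac{x^TS_tx}{x^TP_{t-1}x}=\frac{x^TS_tx}{x^TB_tx}\cdot\frac{x^TB_{t-1}x}{x^TP_{t-1}x}.
\]
Since $\cond(P_{t-1},B_{t-1})\le K\kappa$, the maximum of this quotient is at most
$K\kappa^2\le K^3$ times its minimum. By the Courant--Fischer theorem,
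$\lambda_{r_t+1}\le K^3\lambda_{m-r_t}$, so $k\le r_t$.

The pairs $(P_{t-1},B_{t-1})$ and $(\widehat P_t,B_t)$ thus differ by total rank at most $3r_t$.
Their condition numbers are at most $K^2$ and $K^4$, respectively. By Lemma~\ref{lem:rank}, $\Phi$
increases by at most $3r_t(6\log K)^2$.
\end{proof}

\subsection{Updates with prescribed accuracy}

\begin{theorem}\label{th:main}
Let $1\le\kappa<K$ and $K_j=K$ for all $j$. For every sequence of SPD matrices,
Algorithm~\ref{alg} generates a $K$-accurate schedule $P$ such that
\[
R(P)\le434\,\ell(\kappa,K)^2\,R(B)
\]
for every $\kappa$-accurate schedule $B$, with $\ell$ as in \eqref{ell}. The same bound holds for the
number of rank-one terms that the algorithm adds.
\end{theorem}

\begin{proof}
Let $N$ be the total number of balanced corrections. Since $K=e^{2\delta}\kappa$, each correction made
at time $t$ lowers $\Phi(\cdot,B_t)$ by at least $2\delta^2$. We have $\Phi(P_0,B_0)=0$ and $\Phi\ge0$,
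so Lemma~\ref{lem:reset} gives
\[
2\delta^2N\le108\,R(B)\log^2K,\qquad\text{that is,}\qquad N\le216\,\ell^2R(B).
\]
The algorithm adds at most $2R(B)+2N$ rank-one terms, and $\ell\ge1$.
\end{proof}

\subsection{Updates with adaptive accuracy}

The best tolerance may change from one system to the next. We therefore let the algorithm correct
the preconditioner until the number of corrections made for the current system reaches the
estimated cost of solving it. This is a dynamic choice of the rank, and $\kappa$ now serves only as a
cap.

\begin{theorem}\label{th:work}
Let $\kappa\ge16$, $K=\kappa\log^2\kappa$ and $K_j=\min\{K,(j/c)^2\}$. There is an absolute constant
$C$ such that, for every sequence and every $\kappa$-accurate schedule $B$,
\begin{equation}\label{work}
W(P)\le C\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^2W(B).
\end{equation}
If $\kappa=\max\{16,m^2\}$, then \eqref{work} holds for all schedules $B$, with $3C$ in place of $C$.
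\end{theorem}

\begin{proof}
Here $\delta=\log\log\kappa$. Put $L=e^\delta/\delta=\log\kappa/\log\log\kappa>1$, so that
$\log K=(L+2)\delta$. Let $\kappa_t=\cond(B_t,S_t)$ and $a_t=ce^\delta\sqrt{\kappa_t}$. Then
$K_j/\kappa_t\ge e^{2\delta}\min\{1,(j/a_t)^2\}$. By \eqref{descent}, the $j$th balanced correction at
time $t$ changes $\Phi(\cdot,B_t)$ by at most
\[
-2\delta^2+4\delta\log_+(a_t/j).
\]
Furthermore, $\sum_{j\ge1}\log_+(a_t/j)\le\int_0^{a_t}\log(a_t/x)\,dx=a_t$. Let $N_t$ be the number of
balanced corrections at time $t$, and $N=\sum_tN_t$. Summing over $t$ and using Lemma~\ref{lem:reset},
we get $2\delta^2N\le108R(B)\log^2K+4\delta\sum_ta_t$, that is,
\[
N\le54(L+2)^2R(B)+2Lc\sum_t\sqrt{\kappa_t}.
\]
The exit test gives $c\sqrt{\cond(P_t,S_t)}\le N_t+1$. Hence $W(P)\le2R(B)+3N+T$. Since
$T\le c\sum_t\sqrt{\kappa_t}$, inequality \eqref{work} follows.

Finally, let $B$ be arbitrary, and replace $B_t$ by $S_t$ whenever $\kappa_t>m^2$. Each replacement
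adds at most $2m\le2c\sqrt{\kappa_t}$ to the total rank. We obtain an $m^2$-accurate schedule with work
at most $3W(B)$, to which \eqref{work} applies.
\end{proof}

\subsection{Refreshing the preconditioner}\label{sec:refresh}

Suppose that a preconditioner can be factorized from scratch at the price of $F\ge1$ rank-one
corrections. The relevant cost is then
\[
R_F(B)=\sum_{t=1}^T\min\{\rank(B_t-B_{t-1}),F\}.
\]
For dense Cholesky factors $F$ is of order $m$, and $R_F$ is equivalent to $R$. For sparse factors $F$
may be much smaller. We use a rent-or-buy rule in the sense of \cite{kmrs}. Let $K>\kappa^2$ and
$C_1=434\,\ell(\kappa^2,K)^2$. Run the strategy of Theorem~\ref{th:main} with $\kappa^2$ in place of
$\kappa$, but set $P_t=S_t$ whenever the rank spent since the last refresh, time $t$ included, would
exceed $3C_1F$. The next theorem shows that $\kappa^2$ is the exact threshold for a ratio independent
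of $m$ and $F$.

\begin{theorem}\label{th:refresh}
If $K>\kappa^2$, the above strategy is $K$-accurate and has ratio $7C_1$ for $R_F$ against
$\kappa$-accurate schedules. If $1\le K<\kappa^2$ and $m$ is even, every $K$-accurate online strategy
has ratio at least $m/(4F)$.
\end{theorem}

\begin{proof}
Let $B$ be $\kappa$-accurate, with $r_t=\rank(B_t-B_{t-1})$. Let $\tau'$ be a refresh time and $\tau$
the previous one, or $\tau=0$ if there is none. We claim that $\sum_{\tau<t\le\tau'}r_t\ge F$.

Suppose not. The differences $B_t-B_{t-1}$, $\tau<t\le\tau'$, then have a common null space of
codimension $d<F$. After a congruence, $B_\tau=I$ and this null space is spanned by the first $m-d$
coordinate vectors. By symmetry, $B_t=\diag(I_{m-d},X_t)$ for $\tau\le t\le\tau'$. The spectrum of
$S_\tau$ lies in some interval $[a,\kappa a]$, and so does that of its leading block $U$ of order
$m-d$. Define
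\[
B'_\tau=S_\tau,\qquad B'_t=\diag(U,aX_t)\quad(\tau<t\le\tau').
\]
Since $\cond(B_t,B_t')\le\kappa$, this is a $\kappa^2$-accurate schedule with seed $S_\tau$. Its first
difference has a zero leading block, hence rank at most $2d$, and so $R(B')<3F$. By
Theorem~\ref{th:main} the algorithm spends rank at most $3C_1F$ up to time $\tau'$. This contradicts
the refresh at $\tau'$ and proves the claim.

If there are $h\ge1$ refreshes, the claim gives $R_F(B)\ge hF$, while
$R_F(P)\le(h+1)3C_1F+hF\le7C_1hF$. If $h=0$, then $R_F(P)\le3C_1F$. In this case either $R_F(B)\ge F$,
or $R_F(B)=R(B)$ and Theorem~\ref{th:main} applies directly.

Now let $K<\kappa^2$, and let $\epsilon_1,\dots,\epsilon_{m/2}$ be independent uniform signs. Take
$S_0=I$. For $1\le t\le m/2$, let $S_t$ be the identity with its diagonal entries $2t-1$ and $2t$
replaced by $\kappa^{\epsilon_t}$ and $\kappa^{-\epsilon_t}$. The schedule
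$B_t=(S_1\cdots S_{m/2})^{1/2}$, $t\ge1$, is $\kappa$-accurate and costs at most $F$. On the other
hand, $\cond(P_t,S_t)<\kappa^2$ forces $(P_t)_{2t-1,2t-1}-(P_t)_{2t,2t}$ to have the sign
$\epsilon_t$. As $P_{t-1}$ is independent of $\epsilon_t$, we have $P_t\ne P_{t-1}$ with probability at
least $1/2$. Thus $\E R_F(P)\ge m/4$.
\end{proof}

\subsection{Updates from Ritz vectors}\label{sec:ritz}

Lemma~\ref{lem:descent} does not require eigenvectors, so the corrections can be taken from the linear
solver itself. Assume that $S_0$ is known explicitly, that $S_t$ is available only through products
for $t\ge1$, and that $\cond(S_0,S_t)\le\Lambda$ for all $t$, where $\Lambda\ge\max\{2,\kappa\}$. We wish
to solve each system $S_tx=b_t$ up to
\begin{equation}\label{stop}
\|b_t-S_tx\|_{S_0^{-1}}\le\epsilon\|b_t\|_{S_0^{-1}},\qquad0<\epsilon<1 .
\end{equation}
With $\delta=\log2$, we start from $x=0$ and $P=P_{t-1}$, and proceed as follows.
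\begin{enumerate}
\item[(a)] Run MINRES \cite{ps} with preconditioner $P$ from the current $x$, until \eqref{stop} holds
or the extreme Ritz values of its Lanczos process satisfy $\theta_{\max}>4\kappa\theta_{\min}$.
\item[(b)] If \eqref{stop} fails, let $v$ and $z$ be the $P$-normalized Ritz vectors of $\theta_{\max}$
and $\theta_{\min}$. Apply \eqref{bal} with $w=S_tv/\|S_tv\|_{P^{-1}}$, and return to (a).
\item[(c)] While $\cond(P,S_0)>4\kappa\Lambda$, apply the correction of Step~4 to the pair $(P,S_0)$.
The result is $P_t$. This step uses no products with $S_t$.
\end{enumerate}

\begin{theorem}\label{th:ritz}
For all right-hand sides and every $\kappa$-accurate schedule $B$, this procedure solves the $T$
systems with $O(R(B)\log^2\Lambda)$ rank-one corrections and
\[
O\Big(\sqrt\kappa\,\big(T\log(\Lambda/\epsilon)+R(B)\log^2\Lambda\big)\Big)
\]
products with the matrices $S_1,\dots,S_T$.
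\end{theorem}

\begin{proof}
The Ritz vectors in (b) satisfy $v^TS_tz=0$, so \eqref{wz} holds. By the Cauchy--Schwarz inequality,
$\|S_tv\|_{P^{-1}}\ge v^TS_tv=\theta_{\max}$. Hence
$(w^TS_t^{-1}w)(z^TS_tz)\le\theta_{\min}/\theta_{\max}<1/(4\kappa)$. For (c), note that
$\cond(B_t,S_0)\le\kappa\Lambda$. By Lemma~\ref{lem:descent}, every correction of either kind lowers
$\Phi(\cdot,B_t)$ by at least $2\delta^2$.

By (c), both $\cond(P_{t-1},B_{t-1})$ and $\cond(P_{t-1},B_t)$ are at most
$4\kappa^2\Lambda^2\le\Lambda^6$. Lemma~\ref{lem:rank} shows that passing from $B_{t-1}$ to $B_t$ raises
$\Phi$ by at most $144\rank(B_t-B_{t-1})\log^2\Lambda$. This proves the first bound.

Consider a run of (a) that ends at its $j$th step, $j\ge2$. The Lanczos matrix $T_{j-1}$ has condition
number at most $4\kappa$. For a polynomial $p$ of degree at most $j-2$ with $p(0)=1$, the Lanczos
relation shows that the residual associated with $p$ has relative $P^{-1}$-norm $\|p(T_{j-1})e_1\|_2$.
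Choose for $p$ the scaled Chebyshev polynomial. By the minimality of MINRES, after $j-1$ steps, and
also after $j$ steps, the residual norm is at most $2e^{-(j-2)/\sqrt\kappa}$ times its value at the
start of the run. This is trivially true for $j=1$ as well.

Suppose that system $t$ takes $J_t\ge1$ steps in $N_t+1$ runs. Each correction changes the
$P^{-1}$-norm by a factor at most $\sqrt2$ in either direction, and $\cond(P_{t-1},S_0)\le4\Lambda^2$.
The last iterate but one violates \eqref{stop}, so
\[
\epsilon<2\Lambda\cdot2^{N_t}\cdot2^{N_t+1}\exp\Big(-\frac{J_t-2(N_t+1)}{\sqrt\kappa}\Big).
\]
Thus $J_t=O(\sqrt\kappa\,(\log(\Lambda/\epsilon)+N_t))$. Each step and each restart takes $O(1)$
products, and summing over $t$ completes the proof.
\end{proof}

\section{Optimality of the updating strategies}\label{sec:lower}

We now show that the factors in Theorems~\ref{th:main} and~\ref{th:work} cannot be improved. The online
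strategy may be randomized and may use arbitrary SPD preconditioners.

\begin{theorem}\label{th:lower}
There is an absolute constant $\rho_0>0$ such that the following statements hold whenever $m$ is a
power of two that is large enough in terms of the other parameters. They remain true if the matrices
$S_t$ and the reference schedules are required to be diagonal.
\begin{enumerate}
\item[(i)] If $K\ge2\kappa$, every $K$-accurate online strategy has ratio at least
$\rho_0\,\ell(\kappa,K)^2$ for $R$ against $\kappa$-accurate schedules.
\item[(ii)] If $\kappa\ge16$, every online strategy has ratio at least
$\rho_0(\log\kappa/\log\log\kappa)^2$ for $W$ against $\kappa$-accurate schedules.
\item[(iii)] Every online strategy has ratio at least $\rho_0\log m$ for $W$ against all schedules.
\end{enumerate}
\end{theorem}

The construction merges blocks of indices in pairs. Each merger reveals a random relative scaling of
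the two blocks, which the online strategy is forced to adopt. The logarithm of each diagonal entry
thus performs a random walk. The online strategy pays for a fixed fraction of the steps, whereas a
schedule that knows the future pays only when the walk has moved by about $\log\kappa$.

Fix $\kappa>1$ and $\mu=K/\kappa\ge2$, and put
\[
r=\tfrac12\log\kappa,\qquad\eta=\tfrac1{256},\qquad\Delta=3\log(\mu/\eta).
\]
Let $D$ be an integer and let $m,M$ be powers of two such that
\begin{equation}\label{par}
2\le D\le(r/\Delta)^2,\qquad m\ge2^D,\qquad M\ge4^D .
\end{equation}
For $0\le j\le D$, divide $\{1,\dots,m\}$ into $2^{D-j}$ consecutive \emph{blocks of level $j$} of equal
size. A block $\nu$ of level $j\ge1$ has two \emph{halves}, which are blocks of level $j-1$. Let
$h_\nu\in\mathbb R^m$ equal $1$ on the first half, $-1$ on the second, and $0$ outside $\nu$. With
independent uniform signs $\epsilon_\nu$, define
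\[
x^{(0)}=0,\qquad x^{(j)}=x^{(j-1)}+\Delta\sum_{\nu\text{ of level }j}\epsilon_\nu h_\nu .
\]
For a vector $x$, write $\mathcal D(x)=\diag(e^{x_1},\dots,e^{x_m})$. The sequence starts with $S_0=I$
and continues with $D$ \emph{stages} of $M$ matrices each. Stage $j$ repeats, in a fixed order, the
\emph{cycle} formed by the $2^{D-j+1}$ matrices
\[
\mathcal D\big(x^{(j)}+rh_\nu\big),\quad\mathcal D\big(x^{(j)}-rh_\nu\big),\qquad\nu\text{ of level }j .
\]

\begin{lemma}\label{lem:offline}
This random sequence has a diagonal $\kappa$-accurate schedule $B$ with $\E R(B)\le5m$.
\end{lemma}

\begin{proof}
We work backward from $y^{(D)}=x^{(D)}$. For $j=D-1,\dots,1$, set $y_i^{(j)}=y_i^{(j+1)}$ if
$|y_i^{(j+1)}-x_i^{(j)}|\le r/2$, and $y_i^{(j)}=x_i^{(j)}$ otherwise. The schedule uses
$\mathcal D(y^{(j)})$ throughout stage $j$.

The vector $d^{(j)}=y^{(j)}-x^{(j)}$ is obtained from $d^{(j+1)}+x^{(j+1)}-x^{(j)}$ by setting to zero
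the entries of modulus greater than $r/2$. By induction, it is constant on the blocks of level $j$ and
depends only on signs of levels greater than $j$. Let $a$ be its value on a block $\nu$ of level $j$.
Since $\|d^{(j)}\|_\infty\le r/2$, all the entries of $d^{(j)}\pm rh_\nu$ lie in $[a-r,a+r]$. Hence the
condition numbers are at most $e^{2r}=\kappa$.

The increment $x_i^{(j+1)}-x_i^{(j)}=\pm\Delta$ has mean zero and is independent of $d_i^{(j+1)}$.
Therefore
\[
\E\big(d_i^{(j)}\big)^2\le\E\big(d_i^{(j+1)}\big)^2+\Delta^2
-\frac{r^2}4\Pr\big[y_i^{(j)}\ne y_i^{(j+1)}\big].
\]
Summing over $j$, we see that entry $i$ changes at most $4D\Delta^2/r^2\le4$ times in expectation. The
initial change from $I$ to $\mathcal D(y^{(1)})$ has rank at most $m$.
\end{proof}

Fix a deterministic online strategy. Call time $t$ \emph{bad} if $\cond(P_t,S_t)>K$. Call a stage
\emph{cheap} if it contains at most $\eta M$ bad times and the strategy spends total rank at most
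$\eta m$ in it. In a cheap stage the preconditioner must resemble $\mathcal D(x^{(j)})$, up to one scale
factor per block.

\begin{lemma}\label{lem:rigid}
If stage $j$ is cheap, there are a time $t_j$ in it, a vector $s^{(j)}$ that is constant on the blocks of
level $j$, and a subspace of codimension at most $14\eta m$ on which
\begin{equation}\label{rigid}
\frac{\eta}{\mu^2}\le\frac{z^TP_{t_j}z}{z^T\mathcal D(x^{(j)}+s^{(j)})z}\le\frac1\eta\qquad(z\neq0).
\end{equation}
They can be chosen to depend only on the signs of levels at most $j$.
\end{lemma}

\begin{proof}
After a diagonal congruence we may take $x^{(j)}=0$. Put $p=2^{D-j+1}$. The stage has $M/p$ cycles of
length $p$, and the blocks of level $j$ have $p$ halves, each of size $m/p$. Fewer than half of the
cycles spend rank greater than $2\eta mp/M$, and fewer than half contain more than $2\eta p$ bad times.
Take the first cycle with neither property. Let $t_j$ be its first time, $P=P_{t_j}$, and $k$ the rank
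spent in it. Since $M\ge p^2$, we have $k\le2\eta m/p$. For every $t$ in the cycle, $P_t-P$ and
$P_t^{-1}-P^{-1}$ have rank at most $k$.

For a half $H$, let $\beta_H$ and $\alpha_H$ be the $(k+1)$st largest eigenvalues of the principal
submatrices $P_{HH}$ and $(P^{-1})_{HH}$, respectively. As $|H|>2k$, some unit vector $z$ supported on $H$
satisfies both $z^TPz\le\beta_H$ and $z^TP^{-1}z\le\alpha_H$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{ab1}
\alpha_H\beta_H\ge1 .
\end{equation}

Call a block $\nu=H\cup H'$ of level $j$ \emph{good} if neither of its two times in the cycle is bad.
The other blocks cover at most $2\eta p\cdot2m/p=4\eta m$ indices. For a good block, consider the time
$t$ at which $S_t$ equals $e^r$ on $H$ and $e^{-r}$ on $H'$. For some $a>0$ we have
$aS_t\preceq P_t\preceq KaS_t$, and hence
\[
(P_t^{-1})_{HH}\preceq a^{-1}e^{-r}I,\qquad(P_t)_{H'H'}\preceq Kae^{-r}I .
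\]
Eigenvalue interlacing under perturbations of rank $k$ yields $\alpha_H\beta_{H'}\le Ke^{-2r}=\mu$. The
other time of $\nu$ gives $\alpha_{H'}\beta_H\le\mu$. Let $\sigma_\nu=\max\{\beta_H,\beta_{H'}\}$, and name
the halves so that $\sigma_\nu=\beta_H$. Using \eqref{ab1} for $H'$, we obtain
\begin{equation}\label{ab2}
\alpha_{H'}\le\mu/\sigma_\nu,\qquad\alpha_H\le\mu/\beta_{H'}\le\mu\alpha_{H'}\le\mu^2/\sigma_\nu .
\end{equation}

Let $s^{(j)}$ equal $\log\sigma_\nu$ on each good block and $0$ elsewhere, and set
$Z=\mathcal D(-s^{(j)}/2)\,P\,\mathcal D(-s^{(j)}/2)$. In each half $H$ of a good block, take orthonormal
eigenvectors of $P_{HH}$ for its $|H|-k$ smallest eigenvalues, padded with zeros. We get at least
$m-4\eta m-pk\ge(1-6\eta)m$ orthonormal vectors with $z^TZz\le1$. The compression of $Z$ to their span is
SPD with trace at most $m$, so at most $\eta m$ of its eigenvalues exceed $1/\eta$. By interlacing, at
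most $7\eta m$ eigenvalues of $Z$ exceed $1/\eta$.

The same argument, with the blocks of $P^{-1}$ and \eqref{ab2}, shows that at most $7\eta m$ eigenvalues
of $Z^{-1}$ exceed $\mu^2/\eta$. Thus all but $14\eta m$ eigenvalues of $Z$ lie in $[\eta/\mu^2,1/\eta]$,
which gives \eqref{rigid}. The construction uses only the first $j$ stages.
\end{proof}

\begin{lemma}\label{lem:expensive}
The expected number of stages that are not cheap is at least $D/6$.
\end{lemma}

\begin{proof}
Let $2\le j\le D$ and suppose that stages $j-1$ and $j$ are both cheap. Then $P_{t_j}-P_{t_{j-1}}$ has rank
at most $2\eta m$. Intersect its null space with the two subspaces given by Lemma~\ref{lem:rigid}. On the
resulting subspace, of codimension at most $30\eta m$,
\[
e^{-\Delta}<\frac{\eta^2}{\mu^2}\le
\frac{z^T\mathcal D(x^{(j)}+s^{(j)})z}{z^T\mathcal D(x^{(j-1)}+s^{(j-1)})z}
\le\frac{\mu^2}{\eta^2}<e^{\Delta}.
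\]
Let $u=x^{(j)}+s^{(j)}-x^{(j-1)}-s^{(j-1)}$. The coordinate subspaces of the indices with $u_i\ge\Delta$ and
of those with $u_i\le-\Delta$ each meet the above subspace only in zero. Hence
\begin{equation}\label{few}
\#\{i:|u_i|\ge\Delta\}\le60\eta m<m/4 .
\end{equation}

Now condition on signs of levels less than $j$ for which stage $j-1$ is cheap. This fixes $s^{(j-1)}$.
Let $\nu$ be a block of level $j$, with first half $H$ and second half $H'$. Whatever $s^{(j)}$ is, $u$ is
constant on each half, and its two values satisfy
\[
u_H-u_{H'}=2\Delta\epsilon_\nu-\big(s_H^{(j-1)}-s_{H'}^{(j-1)}\big).
\]
For at least one value of $\epsilon_\nu$ the right-hand side has modulus at least $2\Delta$; select one
such value. If it occurs, then $|u_i|\ge\Delta$ on a whole half of $\nu$. By symmetry, with probability at
least $1/2$ the selected value occurs in at least half of the blocks. In that event \eqref{few} is
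impossible, so stage $j$ is not cheap.

Two consecutive stages are therefore both cheap with probability at most $1/2$. Considering disjoint
pairs of stages gives the lower bound $\lfloor D/2\rfloor/2\ge D/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Lemma~\ref{lem:expensive} holds for randomized strategies too, by conditioning on their random choices.
If a strategy has ratio $\rho$, we may average the defining inequality over the signs.

(i) Take $D=\lfloor(r/\Delta)^2\rfloor$ and $M=4^D$. Since $\mu\ge2$, we have $\Delta\le27\log\mu$, and so
$r/\Delta\ge(\ell-1)/54$. If $\ell$ exceeds an absolute constant, then \eqref{par} holds and
$D=\Omega(\ell^2)$. A $K$-accurate strategy has no bad times, so it spends more than $\eta m$ in each
stage that is not cheap. Lemmas~\ref{lem:offline} and~\ref{lem:expensive} give $5m\rho\ge\eta mD/6$, as
required. For bounded $\ell$, the sequence $S_0=I$, $S_1=\diag(2K,1,\dots,1)$ shows that $\rho\ge1$.

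(ii) Let $D\ge2$ satisfy
\begin{equation}\label{Dcond}
6\sqrt D\,\log(256D^2)\le\log\kappa,\qquad m\ge2cD\sqrt\kappa\;4^D .
\end{equation}
Take $\mu=D^2$, and let $M$ be the power of two with $m/2<McD\sqrt\kappa\le m$. Then \eqref{par} holds, and
the schedule of Lemma~\ref{lem:offline} has $\E W(B)\le5m+DMc\sqrt\kappa\le6m$. A stage that is not cheap
costs the online strategy at least $\min\{\eta m,\ \eta McD\sqrt\kappa\}\ge\eta m/2$. By
Lemma~\ref{lem:expensive},
\begin{equation}\label{rhoD}
\rho\ge\eta D/72 .
\end{equation}
For large $\kappa$, the value $D=\lfloor(\log\kappa/(60\log\log\kappa))^2\rfloor$ satisfies the first
condition in \eqref{Dcond}, because $\log(256D^2)\le10\log\log\kappa$. The second holds for large $m$. For
bounded $\kappa$, a constant sequence shows that $\rho\ge1$.

(iii) For large $m$, \eqref{Dcond} holds with $\kappa=m$ and $D=\lfloor\frac14\log m\rfloor$, and
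\eqref{rhoD} applies.
\end{proof}

\section{Updated preconditioners for KKT systems}\label{sec:kkt}

We return to the matrices of an IP method for convex quadratic programming,
\[
\mathcal A_t=\begin{bmatrix}Q+\Theta_t^{(1)}&A^T\\A&-\Theta_t^{(2)}\end{bmatrix}.
\]
Here $Q$ is positive semidefinite, $A$ has full row rank, $\Theta_t^{(1)}$ is positive diagonal, and
$\Theta_t^{(2)}$ is nonnegative diagonal with a fixed pattern. With $G_t=\diag(Q+\Theta_t^{(1)})$, the
constraint preconditioner requires a factorization of $S_t=AG_t^{-1}A^T+\Theta_t^{(2)}$. In
\cite[Theorem~2.1]{bddm}, the effect of replacing $S_t$ by an approximation is bounded through the extreme
eigenvalues of the pair. As in \cite[Section~3.2]{bddm}, we absorb $\Theta_t^{(2)}$ by appending columns of
the identity to $A$ and enlarging $G_t$, so that $S_t=AG_t^{-1}A^T$.

The results of Section~\ref{sec:build} apply to $S_t$ as they stand, even if $Q$ and $A$ vary. For fixed
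$A$ one may prefer approximations of the form $AJ_t^{-1}A^T$, with $J_t$ positive diagonal, since they
preserve the sparsity of the Cholesky factor. Changing one entry of $J_t$ is an update or downdate by one
column of $A$. The quality of $J$ is measured in \cite{bsz,bddm} by the extreme ratios $J_{ii}/G_{ii}$,
whose quotient is $\cond(J,G)$.

\begin{corollary}\label{cor:diag}
Let $1\le\kappa<K$. There is an online choice of positive diagonal matrices $J_t$, with $J_0=G_0$, such that
\[
\cond(AJ_t^{-1}A^T,S_t)\le\cond(J_t,G_t)\le K\qquad\text{for all }t .
\]
It changes at most $434\,\ell(\kappa,K)^2$ times as many entries as any positive diagonal sequence $J_t^*$
with $J_0^*=G_0$ and $\cond(J_t^*,G_t)\le\kappa$. For $K\ge2\kappa$ this factor is optimal up to a constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to the sequence $G_t$, choosing multiples of coordinate vectors as
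eigenvectors. All the corrections are then diagonal. The first inequality holds because
$aG^{-1}\preceq J^{-1}\preceq bG^{-1}$ implies $aAG^{-1}A^T\preceq AJ^{-1}A^T\preceq bAG^{-1}A^T$.
Optimality is Theorem~\ref{th:lower}(i), with $A=I$.
\end{proof}

In this setting Algorithm~\ref{alg} only has to keep the ratios $G_{ii}/J_{ii}$ sorted, so no eigenvalue
problem is solved. Applied to $G_t$ in the same way, Theorem~\ref{th:work} gives a dynamic choice of the
number of columns, and Theorem~\ref{th:refresh} gives a refresh rule.

\begin{remark}
The corrections in \cite{bddm} copy entries of $G_t$ into $J_t$. No rule of this type has a finite ratio
when $K<\kappa^2$. Indeed, let $G_t=\diag(\kappa^{(-1)^t},1)$. A $K$-accurate rule that only copies entries
must change $J_t$ at every step, while $J_t^*=I$ for $t\ge1$ is $\kappa$-accurate after one correction.
Partial corrections such as \eqref{bal} are therefore necessary.
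\end{remark}

Finally, the whole KKT matrix can be treated directly, with all its blocks varying. The next result needs
neither symmetry nor definiteness. We write $\cond_2(X)=\|X\|_2\|X^{-1}\|_2$, which governs the convergence
of conjugate gradients on the normal equations.

\begin{corollary}\label{cor:general}
Let $1\le\kappa<K$ and let $\mathcal A_0,\dots,\mathcal A_T$ be real nonsingular matrices. There is an
online choice of preconditioners $\mathcal P_t$, with $\mathcal P_0=\mathcal A_0$ and
$\cond_2(\mathcal P_t^{-1}\mathcal A_t)\le K$, such that
\[
\sum_t\rank(\mathcal P_t-\mathcal P_{t-1})\le868\,\ell(\kappa,K)^2\sum_t\rank(\mathcal B_t-\mathcal B_{t-1})
\]
whenever $\mathcal B_0=\mathcal A_0$ and $\cond_2(\mathcal B_t^{-1}\mathcal A_t)\le\kappa$ for all $t$.
\end{corollary}

\begin{proof}
Put $S_t=\mathcal A_t\mathcal A_t^T$ and $B_t=\mathcal B_t\mathcal B_t^T$. Then
$\cond(B_t,S_t)=\cond_2(\mathcal B_t^{-1}\mathcal A_t)^2$ and
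$\rank(B_t-B_{t-1})\le2\rank(\mathcal B_t-\mathcal B_{t-1})$. Apply Theorem~\ref{th:main} with parameters
$\kappa^2$ and $K^2$, noting that $\ell(\kappa^2,K^2)=\ell(\kappa,K)$, and set
\[
\mathcal P_t=\mathcal P_{t-1}\big(\mathcal P_{t-1}^{-1}P_t\mathcal P_{t-1}^{-T}\big)^{1/2}.
\]
Then $\mathcal P_t\mathcal P_t^T=P_t$ for all $t$. An SPD matrix and its square root have the eigenvalue $1$
with the same multiplicity, so $\rank(\mathcal P_t-\mathcal P_{t-1})=\rank(P_t-P_{t-1})$.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, the dimension-free price of updating a preconditioner without
knowing the future. It is $(\log K/\log(K/\kappa))^2$ for the number of corrections when $K\ge2\kappa$, and
$(\log\kappa/\log\log\kappa)^2$ for the total work. Both are attained by moving the two ends of the spectrum
toward each other by a fixed factor. The procedure chooses the rank dynamically, can be combined with a
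refresh rule, and allows the Hessian and constraint matrices to vary.

Some questions remain open. As a function of $m$ alone, the optimal ratio for the total work is only located
between $\log m$ and $(\log m/\log\log m)^2$. For general matrices, the search for the corrections is charged
only in Theorem~\ref{th:ritz}, where each one may cost $O(\sqrt\kappa)$ products. In
Corollary~\ref{cor:diag} the reference is judged by the diagonal bound, and we do not know the optimal ratio
when both schedules use only columns of $A$ and are judged by the true spectrum. The constants have not been
optimized, and the practical behavior of the procedure has still to be tested.

\begin{thebibliography}{99}

\bibitem{ans} K.M. Anstreicher, {\em Linear programming in $O([n^3/\ln n]L)$ operations},
SIAM Journal on Optimization, 9 (1999), pp.~803--812.

\bibitem{bacak} M. Ba\v c\'ak, {\em Convex Analysis and Optimization in Hadamard Spaces}, De Gruyter, 2014.

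\bibitem{bsz} V. Baryamureeba, T. Steihaug, Y. Zhang, {\em Properties of a class of preconditioners for
weighted least squares problems}, Technical Report TR99-16, Rice University, 1999.

\bibitem{bddm} S. Bellavia, V. De Simone, D. di Serafino, B. Morini, {\em Updating constraint preconditioners
for KKT systems in quadratic programming via low-rank corrections}, SIAM Journal on Optimization, 25 (2015),
pp.~1787--1808; arXiv:1312.0047.

\bibitem{berg} L. Bergamaschi, {\em A survey of low-rank updates of preconditioners for sequences of symmetric
linear systems}, Algorithms, 13 (2020), article 100.

\bibitem{bddm2} L. Bergamaschi, V. De Simone, D. di Serafino, A. Mart\'inez, {\em BFGS-like updates of
constraint preconditioners for sequences of KKT linear systems in quadratic programming}, Numerical Linear
Algebra with Applications, 25 (2018), e2144.

\bibitem{bhatia} R. Bhatia, {\em Positive Definite Matrices}, Princeton University Press, 2007.

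\bibitem{bbls} S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak, {\em Chasing positive bodies},
Proceedings of FOCS, 2023; arXiv:2304.01889.

\bibitem{bf} G.S. Brodal, R. Fagerberg, {\em Dynamic representations of sparse graphs}, Proceedings of WADS, 1999.

\bibitem{cls} M.B. Cohen, Y.T. Lee, Z. Song, {\em Solving linear programs in the current matrix multiplication
time}, Proceedings of STOC, 2019; arXiv:1810.07896.

\bibitem{dh} J. Dunagan, N.J.A. Harvey, {\em Iteratively constructing preconditioners via the conjugate
gradient method}, Proceedings of STOC, 2007.

\bibitem{ggm} L. Giraud, S. Gratton, E. Martin, {\em Incremental spectral preconditioners for sequences of
linear systems}, Applied Numerical Mathematics, 57 (2007), pp.~1164--1180.

\bibitem{gst} S. Gratton, A. Sartenaer, J. Tshimanga, {\em On a class of limited memory preconditioners for
large scale linear systems with multiple right-hand sides}, SIAM Journal on Optimization, 21 (2011), pp.~912--935.

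\bibitem{kmrs} A.R. Karlin, M.S. Manasse, L. Rudolph, D.D. Sleator, {\em Competitive snoopy caching},
Algorithmica, 3 (1988), pp.~79--119.

\bibitem{kar} N. Karmarkar, {\em A new polynomial-time algorithm for linear programming}, Combinatorica,
4 (1984), pp.~373--395.

\bibitem{ls} Y.T. Lee, A. Sidford, {\em Efficient inverse maintenance and faster algorithms for linear
programming}, Proceedings of FOCS, 2015.

\bibitem{mn} J.L. Morales, J. Nocedal, {\em Automatic preconditioning by limited memory quasi-Newton updating},
SIAM Journal on Optimization, 10 (2000), pp.~1079--1096.

\bibitem{ps} C.C. Paige, M.A. Saunders, {\em Solution of sparse indefinite systems of linear equations},
SIAM Journal on Numerical Analysis, 12 (1975), pp.~617--629.

\bibitem{st} D.D. Sleator, R.E. Tarjan, {\em Amortized efficiency of list update and paging rules},
Communications of the ACM, 28 (1985), pp.~202--208.

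\bibitem{vladu} A. Vladu, {\em Interior point methods with a gradient oracle}, Proceedings of STOC, 2023;
arXiv:2304.04550.

\bibitem{wol} W. Wang, D.P. O'Leary, {\em Adaptive use of iterative methods in predictor-corrector interior
point methods for linear programming}, Numerical Algorithms, 25 (2000), pp.~387--406.

\end{thebibliography}
\end{document}
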